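# Convexity of Optimal Linear Controller Design Without Determinants

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dvijotham, Theodorou, Todorov and Fazel proved that a perturbed form of risk-sensitive control is convex in the state feedback gains. Their setting is a finite-horizon, discrete-time linear system whose initial state and disturbances are independent, centered, nondegenerate Gaussians. The cost is the exponential of a convex quadratic, averaged under a particular gain-dependent reweighting of the trajectories. We give a short proof of their theorem, including convexity of the logarithm of the objective. An auxiliary Gaussian vector turns the objective into an average of exponentials of maxima of affine functions of the gains, and Hölder's inequality finishes the argument. No determinant, Hessian or matrix inequality is needed. Under the same assumptions, the proof also admits explicit convex quadratic control costs in the exponent.**

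## I. INTRODUCTION

Structural constraints on a feedback matrix make controller design hard. Even finding a stabilizing gain with prescribed bounds on its entries is NP-hard [BT97]. One response is to restrict the constraints, as in the theory of quadratic invariance [RL06]. Another is to change the objective. In [DTTF13], the authors start from the Linear Exponential Quadratic Gaussian (LEQG) problem [SDJ74] and reweight the distribution of trajectories. For centered, nondegenerate Gaussian noise and initial state, they show that the new finite-horizon objective is convex in the gains, so that any convex constraint can be added. Other convex objectives were developed in [DTF13] and [DFT14].

The proof in [DTTF13] evaluates the logarithm of the objective in closed form, as a log-ratio of determinants plus a quadratic form in an inverse matrix. It treats the second term with a Schur complement. For the first, it uses the Hessian of $\log\det$, the order-reversing property of inversion and two trace inequalities. Convexity of this first term amounts to convexity of $X\mapsto\log\det(I+NX^{-1})$ for $N\succeq0$, which has several other proofs. Diggavi and Cover [DC01] use information theory. Kim and Kim [KK06] give a very short deduction from Davis's theorem on spectral functions [Dav57]. K.-K. K. Kim [Kim15] uses a linear matrix inequality and the concavity of $\log\det$. Any of these can be substituted into [DTTF13], but the closed form and the second term must still be dealt with.

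Here we do not evaluate the objective at all. When the exponent of the cost is *linear*, convexity follows by completing a square. When it is a convex quadratic, the cost is an average of costs with linear exponents, and averaging preserves log-convexity.

The ingredients are classical. The averaging identity is the Hubbard–Stratonovich transformation [Str57], [Hub59]. Writing a quadratic form in an inverse matrix as an extremum, and applying Hölder's inequality to Gaussian integrals, are both familiar from Bellman's treatment of determinant inequalities [BB61, Ch. 2]. The cancellation in our first step is the key observation of [DTTF13]. The closest earlier argument we know is [DFT14, Theorems 3.1 and 5.1], which averages exponentials of convex functions, but for an objective with no gain-dependent normalizer. Our contribution is to combine these tools so that the normalizer cancels.

Section II states the problem. Section III proves the theorem and compares the proof with earlier ones. Section IV gives two further uses of the argument, and Section V concludes. The Appendix proves the one elementary Gaussian identity that we need.

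## II. PROBLEM FORMULATION

### A. Notation

States are $x_t\in\mathbf R^n$, controls are $u_t\in\mathbf R^m$, and the horizon is $T$. A trajectory is $\mathbf x=(x_0,\dots,x_T)\in\mathbf R^d$ with $d=n(T+1)$, and the gains are $\mathbf K=(K_0,\dots,K_{T-1})$. We write $\|v\|_S^2=v^\top Sv$. A quadratic form is a homogeneous polynomial of degree two. The Gaussian law $\mathcal N(\mu,\Sigma)$ is allowed to be degenerate unless we say otherwise. Convex functions may take the value $+\infty$.

### B. Problem

The closed-loop system is

$$x_{t+1}=A_tx_t+B_tu_t+\omega_t,\qquad u_t=K_tx_t,\qquad 0\le t<T .$$

The vectors $x_0\sim\mathcal N(0,\Sigma_{-1})$ and $\omega_t\sim\mathcal N(0,\Sigma_t)$ are independent. Every $\Sigma_t$ is positive definite, and $S_t=\Sigma_t^{-1}$. The trajectory therefore has density

$$P_{\mathbf K}(\mathbf x)\propto\exp\Big(-\tfrac12\|x_0\|_{S_{-1}}^2-\tfrac12\sum_{t=0}^{T-1}\|x_{t+1}-A_tx_t-B_tK_tx_t\|_{S_t}^2\Big).$$

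The weight and the cost are

$$R_{\mathbf K}(\mathbf x)=\exp\Big(\tfrac12\sum_{t=0}^{T-1}\|B_tK_tx_t\|_{S_t}^2\Big),\qquad J(\mathbf x)=\exp\big(\tfrac12\mathbf x^\top\mathbf Q\mathbf x+\mathbf q^\top\mathbf x+r\big),$$

where $\mathbf Q\succeq0$, and $\mathbf q\in\mathbf R^d$ and $r\in\mathbf R$ are arbitrary. This covers the costs of [DTTF13], whose exponents are sums of positive semidefinite forms in $(x_t,x_{t+1},1)$.

When $P_{\mathbf K}R_{\mathbf K}$ is integrable, let $P_{\mathbf K}\otimes R_{\mathbf K}$ be the probability density proportional to it, and put

$$c(\mathbf K)=\mathbb E_{P_{\mathbf K}\otimes R_{\mathbf K}}[J(\mathbf x)]\in(0,\infty].$$

For all other gains, put $c(\mathbf K)=\infty$. The design problem is to minimize $\log c(\mathbf K)$.

### C. Interpretation of the Model

Without the weight $R_{\mathbf K}$, this would be an LEQG objective. With it, the objective is a ratio,

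$$c(\mathbf K)=\frac{\int J\,P_{\mathbf K}R_{\mathbf K}\,d\mathbf x}{\int P_{\mathbf K}R_{\mathbf K}\,d\mathbf x}.$$

The argument of [DFT14] shows that the numerator and the denominator are each log-convex in $\mathbf K$. That does not settle the convexity of their ratio, which is the real content of the theorem.

## III. MAIN TECHNICAL RESULTS

**Theorem 1** ([DTTF13]). *In the setting of Section II-B, both $c$ and $\log c$ are convex functions of $\mathbf K$.*

*Proof.* **Step 1: The energy is affine in the gains.** Put $e_t=x_{t+1}-A_tx_t$. In the product $P_{\mathbf K}R_{\mathbf K}$ the terms $\|B_tK_tx_t\|_{S_t}^2$ cancel. Hence $P_{\mathbf K}R_{\mathbf K}\propto e^{-H_{\mathbf K}}$, where

$$H_{\mathbf K}(\mathbf x)=\tfrac12\|x_0\|_{S_{-1}}^2+\sum_{t=0}^{T-1}\Big(\tfrac12\|e_t\|_{S_t}^2-e_t^\top S_tB_tK_tx_t\Big).$$

This is a quadratic form in $\mathbf x$ and an affine function of $\mathbf K$. So the set

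$$\mathcal D=\{\mathbf K: H_{\mathbf K}(\mathbf x)>0\text{ for all }\mathbf x\ne0\}$$

is convex. Outside $\mathcal D$ the function $e^{-H_{\mathbf K}}$ is not integrable (Lemma A), so $c=\infty$ there. It suffices to prove convexity on $\mathcal D$.

**Step 2: Linearize the exponent of the cost.** Let $\mathbf z\sim\mathcal N(\mathbf q,\mathbf Q)$. For fixed $\mathbf x$, the scalar $\mathbf z^\top\mathbf x$ is normal with mean $\mathbf q^\top\mathbf x$ and variance $\mathbf x^\top\mathbf Q\mathbf x$. Therefore $J(\mathbf x)=\mathbb E_{\mathbf z}[e^{r+\mathbf z^\top\mathbf x}]$.

For $\mathbf K\in\mathcal D$, exchange the two expectations, which is allowed because the integrand is positive. Completing the square in the inner one (Lemma A) gives

$$\boxed{\,c(\mathbf K)=\mathbb E_{\mathbf z}\big[e^{\phi_{\mathbf z}(\mathbf K)}\big],\qquad \phi_{\mathbf z}(\mathbf K)=r+\max_{\mathbf y\in\mathbf R^d}\big(\mathbf z^\top\mathbf y-H_{\mathbf K}(\mathbf y)\big).\,}\tag{1}$$

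**Step 3: Average.** Each $\phi_{\mathbf z}$ is a maximum of affine functions of $\mathbf K$, so it is convex. The law of $\mathbf z$ does not depend on $\mathbf K$. For $\mathbf K,\mathbf K'\in\mathcal D$ and $0<\theta<1$, Hölder's inequality thus yields

$$c\big(\theta\mathbf K+(1-\theta)\mathbf K'\big)\le\mathbb E_{\mathbf z}\big[e^{\theta\phi_{\mathbf z}(\mathbf K)}\,e^{(1-\theta)\phi_{\mathbf z}(\mathbf K')}\big]\le c(\mathbf K)^{\theta}\,c(\mathbf K')^{1-\theta},$$

with infinite values allowed. So $\log c$ is convex, and so is its exponential $c$. ∎

### A. Discussion

The theorem as stated in [DTTF13] asserts convexity of $c$, and its proof there gives convexity of $\log c$. For $c$ alone, even Hölder's inequality is unnecessary, since (1) displays $c$ as an average of convex functions.

The proof in [DTTF13] also identifies where $c$ is finite. We did not need this, but it follows from Lemma A applied to the numerator of the ratio: $c(\mathbf K)<\infty$ exactly when the form $H_{\mathbf K}(\mathbf x)-\frac12\mathbf x^\top\mathbf Q\mathbf x$ is positive definite. Since $\mathbf Q\succeq0$, this condition already implies $\mathbf K\in\mathcal D$.

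To see what has been removed, write $H_{\mathbf K}(\mathbf x)=\frac12\mathbf x^\top M\mathbf x$ with $M$ symmetric. The routes described in Section I all pass through the formula

$$\log c=r+\tfrac12\log\frac{\det M}{\det(M-\mathbf Q)}+\tfrac12\mathbf q^\top(M-\mathbf Q)^{-1}\mathbf q\qquad(M\succ\mathbf Q).$$

They then need a separate convexity argument for each nonconstant term. The determinant term is a difference of convex functions, and it takes a Hessian comparison or another theorem to settle its sign. Perhaps the quickest textbook treatment rewrites the log-ratio as $-\log\det(I-\mathbf Q^{1/2}M^{-1}\mathbf Q^{1/2})$. This still invokes the matrix convexity of inversion and both the concavity and the monotonicity of $\log\det$ [BV04].

In our proof that difference never arises. For fixed $\mathbf z$, the numerator and the denominator contain the *same* Gaussian integral, up to a translation, and it cancels without being computed. The quadratic and linear parts of the cost are handled together, as the covariance and the mean of $\mathbf z$. A singular $\mathbf Q$ needs no limiting argument. Beyond elementary integration, we used only the scalar normal moment generating function and Hölder's inequality.

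## IV. APPLICATIONS

### A. Explicit Control Costs

The cost in [DTTF13] has no explicit control term. Such a term makes $J$ depend on $\mathbf K$, but the proof above absorbs it.

**Corollary 1.** *Keep the system and the weight of Section II-B. Replace $J$ by $e^{\ell(\mathbf x,\mathbf u)}$, where $\mathbf u=(K_0x_0,\dots,K_{T-1}x_{T-1})$ and $\ell$ is a fixed, jointly convex polynomial of degree at most two. Then $c$ and $\log c$ are convex in $\mathbf K$.*

*Proof.* Write $\ell=\frac12\mathbf w^\top\widetilde{\mathbf Q}\mathbf w+\widetilde{\mathbf q}^\top\mathbf w+r$, with $\mathbf w=(\mathbf x,\mathbf u)$ and $\widetilde{\mathbf Q}\succeq0$. We have $\mathbf w=W_{\mathbf K}\mathbf x$ for a matrix $W_{\mathbf K}$ that is affine in $\mathbf K$. Take $\mathbf z\sim\mathcal N(\widetilde{\mathbf q},\widetilde{\mathbf Q})$. Step 2 gives (1) with

$$\phi_{\mathbf z}(\mathbf K)=r+\max_{\mathbf y}\big(\mathbf z^\top W_{\mathbf K}\mathbf y-H_{\mathbf K}(\mathbf y)\big).$$

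This is again a maximum of affine functions of $\mathbf K$, so Steps 1 and 3 apply unchanged. ∎

### B. The Matrix Inequalities

Steps 2 and 3 use only that the quadratic form $H$ depends affinely on its parameter. Taking $H_M(\mathbf x)=\frac12\mathbf x^\top M\mathbf x$ shows that $\log\mathbb E_{\mathcal N(0,M^{-1})}[J]$ is convex in $M\succ0$. This is the auxiliary theorem proved in the appendix of [DTTF13].

Now fix a real symmetric $N\succeq0$. Take $M=X+N$ with $X\succ0$, and $J(\mathbf x)=\exp(\frac12\mathbf x^\top N\mathbf x)$. The expectation equals $\det(I+NX^{-1})^{1/2}$, so $\log\det(I+NX^{-1})$ is convex in $X$. Thus the real case of the convexity statement of [DC01], [KK06], [Kim15] is a consequence of the argument rather than an input to it.

## V. CONCLUSIONS AND FUTURE WORK

The convexity theorem of [DTTF13] can be read off from the single representation (1), which also accommodates convex quadratic control costs. The assumptions on the system are those of the original theorem. Nonsingular covariances give the density $P_{\mathbf K}$, and zero means make $H_{\mathbf K}$ homogeneous, as Lemma A requires. We have not addressed how well a minimizer of $c$ performs for the unweighted LEQG problem, a question for which (1) may be a useful starting point.

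## VI. APPENDIX

The following standard fact is included for completeness.

**Lemma A.** *Let $H$ be a quadratic form on $\mathbf R^d$ and let $\mathbf z\in\mathbf R^d$. The integral $\int e^{\mathbf z^\top\mathbf x-H(\mathbf x)}d\mathbf x$ is finite if and only if $H$ is positive definite. In that case*

$$\frac{\int e^{\mathbf z^\top\mathbf x-H(\mathbf x)}\,d\mathbf x}{\int e^{-H(\mathbf x)}\,d\mathbf x}=\exp\Big(\max_{\mathbf y}\big(\mathbf z^\top\mathbf y-H(\mathbf y)\big)\Big).$$

*Proof.* If $H(\mathbf v)\le0$ for some $\mathbf v\neq0$, the exponent is convex on every line parallel to $\mathbf v$. The integral then diverges along each such line, and hence over $\mathbf R^d$.

If $H$ is positive definite, then $e^{-H}$ is integrable, and $\mathbf z^\top\mathbf y-H(\mathbf y)$ attains its maximum $a$ at some point $\mathbf y^*$. Expanding about $\mathbf y^*$, where the gradient vanishes, gives

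$$\mathbf z^\top\mathbf x-H(\mathbf x)=a-H(\mathbf x-\mathbf y^*).$$

Exponentiate and integrate. The shift by $\mathbf y^*$ does not change the integral, so the ratio is $e^a$. ∎
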